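# An Analysis of Mutative Self-Adaptation of $n$ Individual Step-Sizes on Axis-Parallel Ellipsoids: A Threshold at About $\sqrt n$ Parents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the $(\mu/\mu,\lambda)$ evolution strategy that self-adapts one step-size per coordinate. Step-sizes are mutated log-normally with strength $\tau$ and recombined geometrically, and $\mu/\lambda$ is bounded away from 0 and 1. A long-standing rule of thumb says that $n$ step-sizes need about $n$ parents. We prove that on axis-parallel ellipsoids the critical parent number is $\sqrt n$, up to logarithmic factors, in the following sense.

If $M=n/\mu^2$ is large and $\tau\le1$, the log step-sizes behave, up to a common shift, like independent random walks until their spread is of order $M/\log M$. Their expected spread never falls below this order again.

Conversely, let $\mu\ge C\sqrt n\,\log n\,\log(n\kappa_0/\tau)$, where $\kappa_0$ measures the initial ill-conditioning. Assume that $\tau$ is below a constant, that the step-sizes mutate independently, and that they are initially not too small. Then, with high probability and for polynomially many generations, the strategy learns the scaling up to a condition measure $O(\tau^{-2})$ and converges linearly at a rate of order $\tau^2/\sqrt n$. For a suitable constant $\tau$, accuracy $\varepsilon\ge e^{-n}$ costs $O(n\log n\,\log(n\kappa_0)\log(1/\varepsilon))$ evaluations.

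**Keywords**

Evolution strategy, self-adaptation, individual step-sizes, genetic drift, population size, runtime analysis.

## 1 Introduction

In mutative self-adaptation, the parameters of the mutation distribution are inherited and mutated, and they are selected only through the search points that they produce (Schwefel, 1995). One of its original purposes is to learn the scaling of the variables. For this purpose the parent $\boldsymbol x^{(g)}\in\mathbb R^n$ of generation $g$ carries $n$ step-sizes $\sigma_i^{(g)}=\exp\theta_i^{(g)}$. Its descendants $k=1,\dots,\lambda$ are

$$\boldsymbol\theta_k=\boldsymbol\theta^{(g)}+\boldsymbol Y_k+Y_k^0\,\mathbf 1,\qquad \boldsymbol y_k=\boldsymbol x^{(g)}+\exp(\boldsymbol\theta_k)\circ\boldsymbol Z_k . \tag{1}$$

Here $\boldsymbol Y_k\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$, $Y_k^0\sim\mathcal N(0,\tau_0^2)$ and $\boldsymbol Z_k\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent, $\mathbf 1=(1,\dots,1)$, and $\exp$ and $\circ$ act componentwise. The choice $\tau_0=0$ switches off the common factor.

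This mechanism is known to work badly in small populations, where some step-sizes become so small that their coordinates freeze. The observation led to derandomized adaptation and eventually to the CMA-ES (Ostermeier et al., 1994; Hansen and Ostermeier, 2001).

Hansen (2006) showed, for a single step-size on linear functions, that self-adaptation is best understood through the bias of each operator on $\log\sigma$. He also made two assertions about $n$ step-sizes, without proof. First, step-sizes become small through stochastic fluctuations, whereas Schwefel (1995) had attributed this *overadaptation* to selection. Second, the trouble is confined, roughly, to the case of more strategy parameters than parents. A parent number proportional to the number of strategy parameters is also the empirical rule of Hansen and Ostermeier (2001).

We ask how many parents are really needed, and how fast the mechanism is when it has them. Our test problem is the one for which individual step-sizes were designed: minimize

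$$f_{\rm elli}(\boldsymbol x)=\sum_{i=1}^n a_i(x_i-x_i^*)^2,\qquad a_i>0 .$$

The quality of the step-sizes is measured by

$$\kappa(\boldsymbol\sigma)=\frac{\frac1n\sum_i a_i\sigma_i^2}{\min_i a_i\sigma_i^2}\ \ge 1, \tag{2}$$

and $\kappa_0$ denotes its initial value. We use operators that are unbiased in Hansen's sense and keep $\mu/\lambda$ away from 0 and 1. The results, for large $n$, are as follows.

- **Few parents.** Let $M=n/\mu^2$ be large and $\tau\le1$. For every $\tau_0$ and every start, the centered log step-sizes follow independent random walks, to leading order, until these have spread to a small multiple of $M/\log M$. From then on $\mathrm E\log\kappa\ge cM/\log M$. A weaker bound holds on every fitness function (Theorem 1, Corollary 1).
- **Cost.** On the sphere, with $\tau_0=0$ and unit initial step-sizes, a small relative accuracy $\varepsilon$ needs at least $c\tau^{-2}\big(n^2/(\mu\log n)^2+\mu\sqrt n\log(1/\varepsilon)\big)$ evaluations, or else exponentially many, with probability at least $3/4$ (Theorem 2).
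- **Many parents.** Let $\tau_0=0$, let $\tau$ be below a constant, and let $\sigma_i^{(0)}\ge8\tau|x_i^{(0)}-x_i^*|$. Then $\mu\ge C\sqrt n\log n\log(n\kappa_0/\tau)$ parents reduce $\kappa$ to $O(\tau^{-2})$ and give linear convergence at rate $c\tau^2/\sqrt n$. This holds with high probability for polynomially many generations (Theorem 3).

In this setting Hansen's explanation of small step-sizes is thus confirmed, while the linear rule for the parent number is too pessimistic by a factor of about $\sqrt n$.

Earlier convergence theory mostly concerns a single step-size. Auger (2005) treated self-adaptation in dimension one. Beyer and Melkozerov (2014) and Omeradzic and Beyer (2024) derived approximate dynamics with recombination. For other step-size rules, Touré et al. (2023) proved linear behavior on scaling-invariant functions, and Gissler (2026) proved local linear convergence. For the isotropic $(1+1)$-ES, Morinaga et al. (2021) guarantee a rate of order $1/(n\kappa_0)$ per evaluation.

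Results on learning the scaling concern derandomized methods. Glasmachers and Krause (2022) analyze a strategy that estimates curvature from function values. Gissler (2024) studies the CMA-ES by Markov chain methods. Kimura and Akimoto (2026) prove convergence of the mean of a natural gradient iteration, provided that the condition number is bounded often enough. We know of no earlier bound that is polynomial in $n$ and $\log\kappa_0$ for mutative self-adaptation, and of no proof that it needs a large population.

The closest analogue is discrete. Populations of about $\sqrt n$, up to logarithms, suppress genetic drift on OneMax (Mühlenbein and Schlierkamp-Voosen, 1993; Sudholt and Witt, 2019; Witt, 2019). We borrow from this work the idea of weighing drift against the selection signal per coordinate. In our problem selection is indirect, the parameters are unbounded, and their spread changes the signal itself.

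Section 2 explains the threshold informally. Section 3 defines the algorithm and bounds the effect of selection. Sections 4 and 5 treat few and many parents, and Section 6 concludes.

## 2 Motivation: The Budget of Selection

This section is heuristic and is not used in the proofs.

Under random selection each $\theta_i$ performs a random walk with variance $\tau^2/\mu$ per generation. Selection adds the drift $\tau^2\,\mathrm E[Z_i^2-1\mid\text{selected}]$. Both terms are proportional to $\tau^2$, so a smaller $\tau$ does not improve their balance. If the absolute drifts add up to $\tau^2b$, then selection can hold all $n$ walks together only if $b/n\gtrsim1/\mu$.

On a linear function, fitness depends on the step-sizes through a single variance, and $b=O(1)$. This suggests $\mu\gtrsim n$, the traditional rule. Near the optimum of an ellipsoid, however, fitness is essentially $\sum_i a_i\sigma_i^2Z_i^2$. If $m$ of the coefficients are equally large and dominate the rest, each of them receives a drift of order $\tau^2/\sqrt m$, and $b\approx\sqrt m$.

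Well-adapted step-sizes therefore have $b\approx\sqrt n$, and about $\sqrt n$ parents can keep them adapted. With fewer parents the step-sizes spread, $m$ falls, and selection weakens further. The situation then resembles that of many Brownian particles sharing a bounded total drift (Tang and Tsai, 2018).

## 3 The Evolutionary Algorithm

Let $n\ge3$, $1\le\mu<\lambda$, $\tau>0$ and $\tau_0\ge0$. The initial state is deterministic. The descendants (1) are ranked by a measurable function $f$, with ties broken at random, and $k\!:\!\lambda$ is the index of the $k$-th best. The new parent is

$$\boldsymbol x^{(g+1)}=\frac1\mu\sum_{k=1}^\mu\boldsymbol y_{k:\lambda},\qquad \boldsymbol\theta^{(g+1)}=\frac1\mu\sum_{k=1}^\mu\boldsymbol\theta_{k:\lambda}. \tag{3}$$

This is the strategy $\mathrm{ES}_{\rm IG}$ of Hansen (2006) with $n$ step-sizes. Geometric recombination leaves $\log\sigma_i$ unbiased. The effects studied here therefore differ from the divergence under arithmetic recombination that was observed by Kursawe (1995) and explained by Hansen.

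**Assumption 1 (Truncation ratio)** *For a fixed $\alpha\in(0,1/2]$ we have $\alpha\le\mu/\lambda\le1-\alpha$.*

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$ unless stated otherwise.

The substitution $x_i\mapsto\sqrt{a_i}(x_i-x_i^*)$, $\sigma_i\mapsto\sqrt{a_i}\sigma_i$ turns a run on $f_{\rm elli}$ into a run on the sphere $\|\boldsymbol x\|^2$ and leaves the increments of $\boldsymbol\theta$ unchanged. All proofs about $f_{\rm elli}$ are written for the sphere.

The first lemma removes the dependence between selected descendants. We call the fitness of the $(\mu+1)$-th best descendant, together with its tie-breaking variable, the *threshold*.

**Lemma 1** *Given the past and the threshold, the $\mu$ selected descendants, listed by index, are independent. Each has the law of a fresh descendant conditioned on the event $K$ that it beats the threshold. Given the past, $p=\mathrm P(K)$ satisfies $\mathrm E[1/p]=\lambda/\mu$. Under Assumption 1, $p\in[\alpha/2,1-\alpha/2]$ with probability at least $1-2e^{-\alpha^2\lambda/2}$.*

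**Proof** The probability integral transform turns the ranking variables into independent uniform variables, and $p$ is their $(\mu+1)$-th order statistic. Given $p$ and the set of indices below it, the corresponding descendants are independent and conditioned to lie below $p$. The law of $p$ is $\mathrm{Beta}(\mu+1,\lambda-\mu)$, which gives $\mathrm E[1/p]$. The last claim is Hoeffding's inequality for the numbers of uniform variables below $\alpha/2$ and below $1-\alpha/2$. □

Fix the parent point $\boldsymbol x$ and the threshold. Let $w(\boldsymbol y)\in[0,1]$ be the probability that the point $\boldsymbol y$ beats the threshold. A descendant with log step-sizes $\boldsymbol\vartheta$ beats it with probability

$$G(\boldsymbol\vartheta)=\mathrm E\,w(\boldsymbol x+e^{\boldsymbol\vartheta}\circ\boldsymbol Z).$$

Differentiating the normal density and applying Bessel's inequality gives

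$$\partial_jG=\mathrm E\big[(Z_j^2-1)\,w(\boldsymbol x+e^{\boldsymbol\vartheta}\circ\boldsymbol Z)\big],\qquad\|\nabla G\|_2\le\sqrt2 . \tag{4}$$

Let $N(\boldsymbol\vartheta)$ be the largest number of components of $\boldsymbol\vartheta$ in a closed interval of length one, and let $\omega_j(\boldsymbol\vartheta)=ne^{2\vartheta_j}/\sum_le^{2\vartheta_l}$.

**Lemma 2** *For every $\boldsymbol x$ and every threshold the following hold, with absolute constants.*

*(a) On every $f$, $\ \|\nabla G\|_1\le4\sqrt n\,G\log(e/G)$.*

*(b) On the sphere, $\ \|\nabla G(\boldsymbol\vartheta)\|_1\le C\sqrt{N(\boldsymbol\vartheta)}$.*

*(c) On the sphere, $\ |\partial_jG(\boldsymbol\vartheta)|\le C(1+|x_j|e^{-\vartheta_j})(\sqrt{\omega_j}+\omega_j)/\sqrt n$.*

**Proof** (a) Let $W=n^{-1/2}\sum_j\operatorname{sign}(\partial_jG)(Z_j^2-1)$. Since $\mathrm Ee^{t(Z_j^2-1)}\le e^{2t^2}$ for $|t|\le1/4$, we have $\mathrm Ee^{W/4}\le e$. Jensen's inequality for the probability density $w/G$ gives $\mathrm E[Ww]/(4G)\le\log(e/G)$. By (4), $\mathrm E[Ww]=\|\nabla G\|_1/\sqrt n$.

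For (b) and (c), note that $G$ is the distribution function of $\sum_j(x_j+e^{\vartheta_j}Z_j)^2$, evaluated at the threshold. For $t>0$ put

$$b_j=2te^{2\vartheta_j},\qquad \nu_j=\frac{tx_j^2b_j}{1+b_j^2},\qquad\nu=\sum_j\nu_j,\qquad\Pi=\prod_j(1+b_j^2).$$

The characteristic function of the sum is $\chi(t)=\prod_j(1-\mathrm ib_j)^{-1/2}\exp\big(\mathrm itx_j^2/(1-\mathrm ib_j)\big)$. Hence

$$|\chi|=\Pi^{-1/4}e^{-\nu},\qquad|\partial_{\vartheta_j}\log\chi|\le\min(1,b_j)+2\nu_j .$$

We differentiate the inversion formula of Gil-Pelaez (1951) and obtain

$$|\partial_jG|\le\int_0^\infty\big(\min(1,b_j)+2\nu_j\big)\,\Pi^{-1/4}e^{-\nu}\,\frac{dt}t . \tag{5}$$

This is permitted because the integrand is $O(1)$ at zero and $O(t^{-3/2})$ at infinity, locally uniformly in $\boldsymbol\vartheta$. With $Q=\sum_j\min(1,b_j)^2$ we have $Q\le\|\boldsymbol b\|^2$ and $\Pi\ge\max(2^Q,1+\|\boldsymbol b\|^2)$.

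(b) Let $0<z\le1$. The terms $b_j\le z$ sum to at most $2Nz$, by comparison with a geometric series. The other terms contribute at most $Q/z$ to $\sum_j\min(1,b_j)$. The choice $z=\min(1,\sqrt{Q/N})$ gives $\sum_j\min(1,b_j)\le C\sqrt N(\sqrt Q+Q)$. Therefore

$$\Pi^{-1/4}\sum_j\min(1,b_j)\le C\sqrt N\,\min(1,\|\boldsymbol b\|)\,(1+\|\boldsymbol b\|^2)^{-1/8}.$$

Since $\|\boldsymbol b\|$ is proportional to $t$, the integral of this expression against $dt/t$ is at most $C\sqrt N$.

It remains to integrate $\nu e^{-\nu}\Pi^{-1/4}$. Where $\|\boldsymbol b\|\ge1$, it is at most $\|\boldsymbol b\|^{-1/2}$. Where $\|\boldsymbol b\|\le1$, we have $\Lambda t^2/2\le\nu\le\Lambda t^2$ with $\Lambda=2\sum_jx_j^2e^{2\vartheta_j}$, so it is at most $\Lambda t^2e^{-\Lambda t^2/2}$. Both integrals against $dt/t$ are bounded by absolute constants.

(c) We have $\nu_je^{-\nu}\le\sqrt{\nu_j}\le|x_j|e^{-\vartheta_j}\min(1,b_j)$. By (5) it suffices to bound $\int\min(1,b_j)\Pi^{-1/4}dt/t$. Put $z=\sum_lb_l$, so that $b_j=\omega_jz/n$.

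If the $m$ terms $b_l\ge1$ sum to at least $z/2$, then $\Pi\ge2^{m-1}(z/2m)^2\ge z^2/9$. Otherwise the remaining terms sum to at least $z/2$, and $Q\ge z^2/(4n)$. The integral is thus at most

$$\int_0^\infty\min\Big(1,\frac{\omega_jz}n\Big)\Big(\sqrt{3/z}+2^{-z^2/(16n)}\Big)\frac{dz}z\le C\,\frac{\sqrt{\omega_j}+\omega_j}{\sqrt n}.\qquad\square$$

The next lemma compares the run with a run under random selection.

**Lemma 3** *On an enlarged probability space,*

$$\boldsymbol\theta^{(g)}=\boldsymbol\theta^{(0)}+\boldsymbol B^{(g)}+\sum_{m<g}\boldsymbol D^{(m)}+\Gamma^{(g)}\mathbf 1 . \tag{6}$$

*Each increment of $\boldsymbol B$ is $\mathcal N(\mathbf 0,(\tau^2/\mu)\mathbf I)$ and independent of the past, and $\boldsymbol B^{(0)}=\mathbf 0$. The scalar $\Gamma^{(g)}$ vanishes if $\tau_0=0$. Given the past and the threshold, the mean of $\|\boldsymbol D^{(g)}\|_1$ is at most*

$$\frac{\tau^2}p\,\mathrm E_{\boldsymbol Y,Y^0}\big\|\nabla G(\boldsymbol\theta^{(g)}+\boldsymbol Y+Y^0\mathbf 1)\big\|_1 . \tag{7}$$

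**Proof** Let $\bar G(\boldsymbol y)=\mathrm E\,G(\boldsymbol\theta^{(g)}+\boldsymbol y+Y^0\mathbf 1)$. By Lemma 1, a selected $\boldsymbol Y_k$ has density $\bar G/p$ with respect to $\mathcal N(\mathbf 0,\tau^2\mathbf I)$. For Lipschitz $\phi$, the Gaussian covariance identity (Houdré et al., 1998) states that

$$\operatorname{Cov}\big(\phi(\boldsymbol Y),\bar G(\boldsymbol Y)\big)=\tau^2\int_0^1\mathrm E\big\langle\nabla\phi(r\boldsymbol Y+\sqrt{1-r^2}\,\boldsymbol Y'),\nabla\bar G(\boldsymbol Y)\big\rangle\,dr,$$

where $\boldsymbol Y'$ is an independent copy of $\boldsymbol Y$. If $\phi$ is 1-Lipschitz for $\|\cdot\|_1$, then $\|\nabla\phi\|_\infty\le1$. Selection therefore changes the mean of $\phi$ by at most (7).

By Kantorovich–Rubinstein duality, $\boldsymbol Y_k$ can be coupled to a vector $\boldsymbol Y_k^*\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$ at mean $\ell^1$-distance at most (7). The coupling can be chosen measurably in the state and the threshold (Villani, 2009, Chapter 5). Apply it independently to the selected descendants. Let the increment of $\boldsymbol B$ be the average of the $\boldsymbol Y_k^*$, and let $\boldsymbol D^{(g)}$ be the average of the $\boldsymbol Y_k-\boldsymbol Y_k^*$. □

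## 4 Theoretical Results for Few Parents

Define

$$h_g=\tau\sqrt{g/\mu},\qquad R_g=\sum_{m<g}\|\boldsymbol D^{(m)}\|_1 .$$

Each component of $\boldsymbol B^{(g)}$ has standard deviation $h_g$. So $R_g/(nh_g)$ compares the accumulated effect of selection with that of chance. We also put

$$H_1=\frac{\sqrt n}{4\mu\log(e\lambda/\mu)},\qquad M=\frac n{\mu^2},\qquad H_2=\frac M{\log M}\quad(\text{for }M\ge3).$$

**Theorem 1** *Let $\tau>0$, $\tau_0\ge0$ and the initial state be arbitrary.*

*(a) On every $f$, for all $\mu<\lambda$ and all $g$,*
$$\mathrm ER_g\le4\tau^2g\sqrt n\log(e\lambda/\mu)=nh_g\cdot h_g/H_1 .$$

*(b) On $f_{\rm elli}$, under Assumption 1, if $M\ge3$ and $h_g\le H_2$, then*
$$\mathrm ER_g\le C\,nh_g\sqrt{h_g/H_2}.$$

**Proof** (a) Insert Lemma 2(a) into (7). The function $z\log(e/z)$ is concave and the mean of $G$ is $p$, so (7) is at most $4\tau^2\sqrt n\log(e/p)$. Jensen's inequality and $\mathrm E[1/p]=\lambda/\mu$ complete the proof.

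(b) By Lemma 2(b), selection is strong only if many log step-sizes crowd into one interval. We show that it cannot maintain such a crowd.

*Step 1: a soft version of $N$.* Let $N_a(\boldsymbol\vartheta)=\#\{i:|\vartheta_i-a|\le1\}$, and define

$$\Psi(\boldsymbol\vartheta)=\log\Big(1+\int_{\mathbb R}(e^{N_a(\boldsymbol\vartheta)}-1)\,da\Big),\qquad\Psi_t(\boldsymbol\vartheta)=\mathrm E\,\Psi(\boldsymbol\vartheta+\sqrt t\,\boldsymbol Z).$$

The function $\Psi$ is bounded, is invariant under adding multiples of $\mathbf 1$, and satisfies $\Psi\ge N$. We claim that

$$\Psi_t\le\log(5n)+\frac{2n}{\sqrt t},\qquad|\partial_i\Psi_t|\le\ell(t):=\min(t^{-1/2},t^{-1}). \tag{8}$$

For the first bound let $\pi_i(a)=\mathrm P(|\vartheta_i+\sqrt tZ_i-a|\le1)$. Then $\pi_i\le t^{-1/2}$ and $\int\pi_i\,da=2$. By independence,

$$\mathrm Ee^{N_a}-1\le\exp\Big(2\sum_i\pi_i(a)\Big)-1\le2e^{2n/\sqrt t}\sum_i\pi_i(a).$$

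Integrate over $a$ and apply Jensen's inequality to the logarithm.

For the second bound let $N_a'$ be the count without component $i$, and let $J=1+2(e-1)+\int(e^{N_a'}-1)\,da$. Then

$$\Psi=\log J+\log\Big(1+\frac{e-1}J\int_{|a-\vartheta_i|\le1}(e^{N'_a}-1)\,da\Big).$$

The first term does not depend on $\vartheta_i$. The second lies in $[0,1]$, and its integral over $\vartheta_i$ is at most 4. The derivative of the $\mathcal N(0,t)$ density has $L^1$-norm at most $t^{-1/2}$ and supremum at most $1/(4t)$. This proves (8).

*Step 2: a closed inequality.* Let $v=\tau^2/\mu$ and $z_g=\mathrm E\,\Psi_{\tau^2}(\boldsymbol\theta^{(g)})$. Lemmas 1, 2(b) and 3, with Jensen's inequality, give

$$\mathrm E\|\boldsymbol D^{(g)}\|_1\le C\mu v\sqrt{z_g}. \tag{9}$$

Fix $g$ and follow $\mathrm E\,\Psi_{\tau^2+v(g-m)}(\boldsymbol\theta^{(m)})$ from $m=0$ to $m=g$. If $\boldsymbol D^{(m)}$ were zero, step $m$ would leave this quantity unchanged. Since $\tau^2\ge v$, (8) shows that step $m$ increases it by at most $\ell(v(g-m))\,\mathrm E\|\boldsymbol D^{(m)}\|_1$. Hence

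$$z_g\le\log(5n)+\frac{2n}{\sqrt{v(g+1)}}+C\mu\sum_{m<g}v\,\ell(v(g-m))\sqrt{z_m}.$$

Let $T\ge1$, put $h=h_T=\sqrt{vT}$, and let $\bar z$ be the average of $z_0,\dots,z_{T-1}$. We have $\sum_{j=1}^Tv\,\ell(vj)\le\int_0^{h^2}\ell(t)\,dt\le C\log(2+h)$. Averaging over $g<T$ and using concavity of the square root gives

$$\bar z\le\log(5n)+4n/h+C\mu\log(2+h)\sqrt{\bar z}.$$

Therefore $\bar z\le C\big(\log n+n/h+\mu^2\log^2(2+h)\big)$.

If $h\le H_2$, then $n/h\ge\mu^2\log M$ and $\log(2+h)\le C\log M$. Also $\log n=\log M+2\log\mu\le C\mu^2\log M$. So $\bar z\le C(n/h)\log M$, and (9) yields

$$\mathrm ER_T\le C\mu h^2\sqrt{\bar z}\le Cnh\sqrt{h/H_2}.\qquad\square$$

For $1\ll h_g\ll H_2$ the step-sizes have spread by huge factors, and selection accounts for a vanishing share of the spread on the log scale. The next result shows that the step-sizes stay badly scaled at all later times.

**Corollary 1** *Define $\kappa$ by (2), with any positive weights $a_i$. Let $H=H_1/14$ for arbitrary $f$ and $\lambda$, or let $H=cH_2$ under the conditions of Theorem 1(b). If $\tau/\sqrt\mu\le H$, then for all $g$*

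$$\mathrm E\log\kappa(\boldsymbol\sigma^{(g)})\ge\tfrac13\min(h_g,H).$$

**Proof** Put $\vartheta_i=\theta_i^{(g)}+\frac12\log a_i$, and let a bar denote the average over $i$. Then

$$\log\kappa\ge2(\bar\vartheta-\min_i\vartheta_i)\ge\frac1n\sum_i|\vartheta_i-\bar\vartheta| .$$

Each $B_i^{(g)}-\bar B^{(g)}$ is centered normal with variance $h_g^2(1-1/n)$. Adding a constant can only increase its mean absolute value. By (6) and Theorem 1,

$$\mathrm E\log\kappa\ge0.65\,h_g-2\,\mathrm ER_g/n\ge h_g/2\qquad\text{whenever }h_g\le H .$$

For larger $g$, let $j\ge1$ be maximal with $h_j\le H$, so that $h_j\ge H/\sqrt2$. Condition on the state at generation $g-j$ and apply the same bound. □

In particular, polynomially many descendants cannot make up for a parent number $\mu\ll\sqrt n/\log n$, on any function.

We now turn to the cost of optimization on the sphere. Let $T_\varepsilon$ be the number of evaluations until a descendant with $\|\boldsymbol y\|^2\le\varepsilon n$ appears.

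**Theorem 2** *Consider the sphere under Assumption 1. Let $\tau_0=0$ and $\boldsymbol\sigma^{(0)}=\mathbf 1$, and let $\tau>0$ and $\boldsymbol x^{(0)}$ be arbitrary. Let $n\ge C$ and $\varepsilon<2^{-14}$. With probability at least $3/4$,*

$$T_\varepsilon\ge\min\Big\{\frac c{\tau^2}\Big(\frac{n^2}{\mu^2\log^2n}+\mu\sqrt n\,\log\frac1\varepsilon\Big),\ e^{n/2000}\Big\}. \tag{10}$$

*If $M\ge3$, the following holds on the same event. Among the first $e^{n/2000}$ descendants, each one whose parent generation $g$ satisfies $h_g\le cH_2$ has fitness at least $ne^{h_g/2}/128$.*

**Proof** Let $\sigma_*$ be the $\lceil n/8\rceil$-th largest step-size of a parent. In each of the $\lceil n/8\rceil$ coordinates with the largest step-sizes, a descendant has $|y_i|\ge\sigma_*/2$ with probability at least $\mathrm P(Y_i\ge0)\,\mathrm P(|Z_i|\ge\frac12)>0.3$. These events are independent. By Hoeffding's inequality, $\|\boldsymbol y\|^2\ge n\sigma_*^2/128$ except with probability $e^{-n/1600}$.

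Likewise, at least $n/4$ components of $\boldsymbol B^{(g)}$ are at least $h_g/2$, except with probability $e^{-n/200}$. At most $n/8$ components of $\sum_{m<g}\boldsymbol D^{(m)}$ exceed $8R_g/n$ in modulus. So (6) gives $\log\sigma_*\ge h_g/2-8R_g/n$. By a union bound, with probability at least $0.95$ each of the first $e^{n/2000}$ descendants satisfies

$$\|\boldsymbol y\|^2\ge\frac n{128}\exp\big(h_g-16R_g/n\big), \tag{11}$$

where $g$ is the generation of its parent.

Let $g_1=\lfloor c\tau^{-2}\sqrt n\log(1/\varepsilon)\rfloor$ with $c$ small. By Theorem 1(a) and Markov's inequality, $16R_{g_1}/n\le\frac12\log(1/\varepsilon)$ with probability at least $0.9$. Since $R_g$ is nondecreasing, the right side of (11) then exceeds $\varepsilon n$ for all $g\le g_1$. These generations use $\lambda(g_1+1)$ evaluations, which gives the second summand in (10). If $M<3$, this summand dominates the first up to a constant, and we are done.

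Let $M\ge3$. Write $R(h)$ for the value of $R_g$ at the largest $g$ with $h_g\le h$. By Theorem 1(b), for $0<\delta\le1$ and $h=2^{-j}\delta H_2$,

$$\mathrm P\big(R(h)>nh/64\big)\le C\sqrt{2^{-j}\delta}.$$

For a small constant $\delta$, the sum over $j\ge0$ is at most $0.1$. Outside these events, $R_g\le nh_g/32$ whenever $h_g\le\delta H_2$, and (11) gives the last claim of the theorem. The generations concerned use at least

$$\lambda\mu\delta^2H_2^2/\tau^2\ge\delta^2n^2/(\tau\mu\log n)^2$$

evaluations. The larger of the two lower bounds is at least half their sum. □

Take, for example, the $(1,10)$-ES with constant $\tau$ and $\tau_0=0$. With probability at least $3/4$, its fitness values rise to $\exp(cn/\log n)$ before any descendant reaches the target.

## 5 Theoretical Results for Many Parents

In this section Assumption 1 holds and $\tau_0=0$. We work on the sphere and write

$$S=\sum_i\sigma_i^2,\qquad u_i=\frac{x_i}{\sigma_i},\qquad\omega_i=\frac{n\sigma_i^2}S,\qquad U_i=e^{Y_i}Z_i .$$

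A descendant has coordinates $y_i=\sigma_i(u_i+U_i)$. Let $\mathrm E'$ denote expectation for a selected descendant, given the past and the threshold. The bias of selection on $\log\sigma_i$ is $d_i=\mathrm E'Y_i$.

The main danger is that a step-size shrinks faster than its own coordinate converges. Part (a) of the next lemma excludes this, whatever the other coordinates do. Part (b) gives overall progress. Part (c) shows that relatively small step-sizes are almost neutral.

**Lemma 4** *There are constants $\tau_*\in(0,1/8]$ and $c_*\in(0,1]$, depending only on $\alpha$, with the following property. Let $\tau\le\tau_*$ and $p\in[\alpha/2,1-\alpha/2]$, and put $\rho=c_*\tau^2/\sqrt n$. Then $|d_i|\le1/4$ for all $i$, and:*

*(a) $\mathrm E'y_i=(1-\beta_i)x_i$ for some $\beta_i\in[0,1]$ that satisfies $-d_i\le(\frac32\tau^2+\tau|u_i|)\,\beta_i$.*

*(b) $\sum_i\sigma_i^2(2d_i+8d_i^2)-4\tau^2\sum_i\beta_ix_i^2\le-5\rho S$.*

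*(c) $|d_i|\le C\tau^2(1+|u_i|)(\sqrt{\omega_i}+\omega_i)/\sqrt n$.*

**Proof** Gaussian integration by parts and (4) give

$$d_i=\frac{\tau^2}p\,\mathrm E\,\partial_iG(\boldsymbol\theta+\boldsymbol Y)=\tau^2\,\mathrm E'[Z_i^2-1],\qquad\|\boldsymbol d\|_2\le C\tau^2 . \tag{12}$$

In particular, $|d_i|\le1/4$ if $\tau_*$ is small.

(a) We drop the index $i$. The density $\varphi$ of $U$ is smooth, even, and decreasing on $[0,\infty)$. We first show that

$$D(z):=-\varphi'(z)/\varphi(z)\le1/\tau\qquad(z\ge0). \tag{13}$$

We have $D=z\,\mathrm E[e^{-2Y}\mid U=z]$. Given $U=z$, the density of $Y$ is proportional to

$$\exp\big(-y^2/(2\tau^2)-y-z^2e^{-2y}/2\big).$$

The derivative of the exponent has mean zero, so $\mathrm E[Y\mid U=z]=\tau^2(zD-1)$. The second derivative of the exponent is at most $-\tau^{-2}$. By the inequality of Brascamp and Lieb (1976), this law and all its exponential tilts have variance at most $\tau^2$. Hence

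$$\mathrm E[e^{-2Y}\mid U=z]\le\exp\big(-2\tau^2(zD-1)+2\tau^2\big).$$

It follows that $D^2\le e^{4\tau^2}zD\,e^{-2\tau^2zD}\le e^{4\tau^2}/(2e\tau^2)$, which proves (13).

If $u=0$, then $\mathrm E'y=0$ by symmetry and $-d\le\tau^2$ by (12), so we take $\beta=1$. Otherwise we may assume $u>0$. Given the other coordinates, $K$ has the form $\{|u+U|<r\}$ with $r\ge0$. Put

$$\psi(z)=z\varphi(z),\qquad a=r-u,\qquad b=r+u,\qquad I=\int_{|a|}^b\psi(z)\,dz\ge0 .$$

Then $\mathrm E[U1_K\mid r]=-I$, and

$$\mathrm E[Y1_K\mid r]=\tau^2\,\frac d{dt}\Big|_{t=0}\mathrm P(|u+e^tU|<r\mid r)=-\tau^2\big(\psi(a)+\psi(b)\big).$$

Thus $\beta=\mathrm EI/(pu)\ge0$. Also $\beta\le1$, because

$$\mathrm E[(u+U)1_K\mid r]=\int_0^rz\big(\varphi(z-u)-\varphi(z+u)\big)\,dz\ge0 .$$

It remains to prove

$$\psi(a)+\psi(b)\le\Big(\frac3{2u}+\frac1\tau\Big)I . \tag{14}$$

Monotonicity of $\varphi$ gives $I\ge2ru\,\varphi(b)$. If $a<0$, then $\psi(a)+\psi(b)\le2r\varphi(b)\le I/u$. If $a\ge0$, then $\psi(b)\le2r\varphi(b)\le I/u$, and by (13)

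$$I\ge\psi(a)\int_0^{2u}e^{-z/\tau}dz\ge\frac{\psi(a)}{1/(2u)+1/\tau}.$$

The last step uses $1-e^{-z}\ge z/(1+z)$. This proves (14), and averaging over $r$ proves (a).

(b) Let $F=\|\boldsymbol y\|^2$ and $s=(\sum_i\sigma_i^4)^{1/2}\ge S/\sqrt n$. The variable $F-\mathrm EF$ is the sum of the independent centered variables

$$2x_i\sigma_iU_i+\sigma_i^2(U_i^2-\mathrm EU_i^2).$$

The two parts of each summand are uncorrelated. So $\operatorname{Var}F\ge2s^2$, and the $L^4$-norm of each summand is at most $C$ times its $L^2$-norm. By independence the same holds for the sum. Hölder's inequality then gives $\mathrm E|F-\mathrm EF|\ge cs$.

Integrate the quantile function of $F-\mathrm EF$ over $[0,p]$. The result is convex in $p$, vanishes at 0 and 1, and has minimum $-\frac12\mathrm E|F-\mathrm EF|$. At our value of $p$ it equals $p(\mathrm E'F-\mathrm EF)$. Therefore

$$\mathrm E'F-\mathrm EF\le-\tfrac\alpha4\,\mathrm E|F-\mathrm EF|\le-cs .$$

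On the other hand, by (a) and (12),

$$\mathrm E'F-\mathrm EF=-2\sum_i\beta_ix_i^2+\tau^{-2}\sum_i\sigma_i^2d_i+(\mathrm E'\Delta-\mathrm E\Delta),$$

where $\Delta=\sum_i\sigma_i^2(e^{2Y_i}-1)Z_i^2$. Since $\operatorname{Var}\Delta\le C\tau^2s^2$, the last bracket is at most $C\tau s$ in modulus. Finally $\sum_i\sigma_i^2d_i^2\le s\|\boldsymbol d\|_2^2\le C\tau^4s$. The left side of (b) is thus at most $-(2c-C\tau)\tau^2s$. Choose $\tau_*$ and $c_*$ small enough.

(c) By Jensen's inequality,

$$\omega_i(\boldsymbol\theta+\boldsymbol Y)\le\omega_i(\boldsymbol\theta)\exp\Big(2Y_i-2\sum_j\frac{\sigma_j^2}SY_j\Big).$$

The exponent is centered normal with variance at most $16\tau^2$. Insert this and Lemma 2(c) into (12). □

One generation can now be written as

$$\theta_i^{(g+1)}=\theta_i+d_i+\eta_i,\qquad x_i^{(g+1)}=(1-\beta_i)x_i+\sigma_i\xi_i, \tag{15}$$

where all terms on the right belong to generation $g$. Here $\eta_i$ and $\xi_i$ are the averages of $Y_i-\mathrm E'Y_i$ and $U_i-\mathrm E'U_i$ over the selected descendants.

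We call $\zeta_g=\sum_i\big(a_i^{(g)}\eta_i^{(g)}+b_i^{(g)}\tau\xi_i^{(g)}\big)$ a *noise sequence* if its coefficients are determined by the past and the threshold of generation $g$ and satisfy $\sum_i(|a_i^{(g)}|+|b_i^{(g)}|)\le1$.

Fix $A\ge1$. From here on, $C$ may also depend on $A$.

**Lemma 5** *Let $\tau\le\tau_*$, $L\ge1$, $n\ge C$ and $\mu\ge C\sqrt n\,L\log n$. Let at most $n^{A+2}$ noise sequences be given, and put $\delta=1/100$. With probability at least $1-n^{-A}$ the following hold.*

*(a) In every generation $g\le n^A$, we have $p\in[\alpha/2,1-\alpha/2]$, and $\sum_{k=1}^\lambda(Y_{k,i}^2/\tau^2+U_{k,i}^2)\le4\lambda$ for all $i$.*

*(b) The sum of any given sequence over any $\ell$ consecutive generations in $[0,n^A]$ is at most $\delta\sqrt{\rho\ell/L}$ in modulus.*

**Proof** The summands in (a) are independent, have mean below 3, and have moments of each order bounded uniformly in $\tau\le1/8$. By Markov's inequality for the $2m$-th central moment, each sum exceeds $4\lambda$ with probability at most $C_m\lambda^{-m}$. Since $\lambda\ge\sqrt n$, a large $m$, Lemma 1 and a union bound show that (a) fails with probability at most $n^{-A}/2$.

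For (b), set the coefficients to zero in generations where $p$ is outside its range. This changes nothing on event (a). By Lemma 1, a sum over $\ell$ generations is a martingale $\mathcal M$ with one increment per selected descendant. We have $\mathrm E'Y_i^2\le C\tau^2$ and $\mathrm E'U_i^2\le C$. By convexity of the square, the predictable quadratic variation $\langle\mathcal M\rangle$ is at most $C\tau^2\ell/\mu$. On event (a), the same bound holds for the sum $[\mathcal M]$ of the squared increments.

Every square integrable martingale starting at zero satisfies

$$\mathrm P\big(|\mathcal M|\ge z,\ [\mathcal M]+\langle\mathcal M\rangle\le t\big)\le2e^{-z^2/(2t)}$$

(Bercu and Touati, 2008, Theorem 2.1). So the probability that (a) holds and one given sum violates (b) is at most $2\exp(-c\mu/(L\sqrt n))$. A union bound over the polynomially many sums completes the proof. □

**Theorem 3** *Consider $f_{\rm elli}$ under Assumption 1, with $\tau_0=0$, $0<\tau\le\tau_*$ and $n\ge C$. Let $\kappa_0=\kappa(\boldsymbol\sigma^{(0)})$, $S_0=\sum_ia_i(\sigma_i^{(0)})^2$ and $\rho=c_*\tau^2/\sqrt n$. Assume*

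$$|x_i^{(0)}-x_i^*|\le\frac{\sigma_i^{(0)}}{8\tau}\ \text{ for all }i,\qquad\mu\ge C\sqrt n\,\log n\,\log\frac{n\kappa_0}\tau .$$

*Then, with probability at least $1-n^{-A}$, for all $g\le n^A$,*

$$f_{\rm elli}(\boldsymbol x^{(g)})\le C\tau^{-2}S_0\,e^{-2\rho g},\qquad\kappa(\boldsymbol\sigma^{(g)})\le C\big(\tau^{-2}+\kappa_0e^{-\rho g}\big).$$

*The first bound also holds for the best descendant of $\boldsymbol x^{(g)}$.*

**Proof** Pass to the sphere. Put

$$L=\log(n\kappa_0/\tau)\ge4,\qquad W=\lceil2L/\rho\rceil,\qquad V=S+4\tau^2\|\boldsymbol x\|^2 .$$

Divide time into windows of length $W$. For $g$ in the window that starts at $m$, let $\Xi_i^{(g)}=\sum_{m\le j<g}\eta_i^{(j)}$. Define

$$\zeta=\frac1V\sum_i\Big(2\sigma_i^2\eta_i+8\tau(1-\beta_i)x_i\sigma_i\cdot\tau\xi_i\Big).$$

Since $4\tau|x_i|\sigma_i\le\sigma_i^2+4\tau^2x_i^2$, the sequence $\zeta/4$ is a noise sequence. We apply Lemma 5 to it and, for each $i$, to

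$$\eta_i,\qquad\tau\xi_i,\qquad\tfrac12\min(2,e^{\Xi_i-d_i})\,\tau\xi_i .$$

The rest of the proof is deterministic on the resulting event. Note that $|\eta_i|$ and $\tau|\xi_i|$ are at most $\delta\sqrt\rho$. Since $\rho W\le4L$, every noise sum within a window is at most $2\delta$ in modulus.

Call a generation *regular* if $\tau|u_i|\le1/4$ for all $i$. In a regular generation, $S\le V\le5S/4$. We prove by induction that all generations up to $n^A$ are regular, and that $\tau|u_i|\le1/8$ at multiples of $W$. Both statements hold at generation 0. Suppose that they hold before generation $T$.

*Step 1: $V$ decreases.* Let $g<T$. Insert (15) into $V$, and use $e^z\le1+z+z^2$ for $z\le1$ and $(1-\beta_i)^2\le1-\beta_i$. This gives

$$V_{g+1}\le V+\sum_i\sigma_i^2(2d_i+8d_i^2)-4\tau^2\sum_i\beta_ix_i^2+\sum_i\sigma_i^2(8\eta_i^2+4\tau^2\xi_i^2)+V\zeta .$$

By Lemma 4(b), the first two sums together contribute at most $-5\rho S\le-4\rho V$. The third is at most $12\delta^2\rho S\le\rho V$. So $V_{g+1}\le V_g\exp(-3\rho+\zeta_g)$. Over $\ell$ generations the $\zeta_g$ sum to at most $4\delta\sqrt{\rho\ell}\le\rho\ell+1$. Hence

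$$V_g\le V_m\,e^{1-2\rho(g-m)}\qquad(0\le m\le g\le T). \tag{16}$$

*Step 2: no step-size becomes relatively small.* Put $\gamma_i=V/(n\sigma_i^2)$ and $\gamma_*=C_1/\tau^2$. In a regular generation with $\gamma_i\ge\gamma_*$, we have $\omega_i\le5\tau^2/(4C_1)$ and $1+|u_i|\le1/(2\tau)$. For a large constant $C_1$, Lemma 4(c) then gives $|d_i|\le\rho/4$.

Suppose that $g\le T$ and $\gamma_i^{(g)}\ge\gamma_*$. Let $m$ be minimal such that $\gamma_i\ge\gamma_*$ throughout generations $m,\dots,g$, and let $\ell=g-m$. By (15) and (16),

$$\gamma_i^{(g)}\le\gamma_i^{(m)}\exp\big(1-2\rho\ell+\rho\ell/2+2\delta\sqrt{\rho\ell}\big)\le\gamma_i^{(m)}e^{2-\rho\ell}.$$

If $m=0$, then $\gamma_i^{(m)}\le5\kappa_0/4$. Otherwise $\gamma_i^{(m)}\le e^2\gamma_*$, because one generation multiplies each of $V$ and $\sigma_i^{-2}$ by at most $e$. In all cases,

$$\gamma_i^{(g)}\le e^4\big(\gamma_*+\kappa_0e^{-\rho g}\big)\qquad(g\le T). \tag{17}$$

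For $n\ge C$ this implies $e^{-2L}V\le\sigma_i^2\le V$ up to generation $T$. By (16), over a complete window that ends by time $T$, each $\sigma_i^2$ is therefore multiplied by at most $e^{2L+1-4L}$. So each $\theta_i$ falls by at least 3 during the window. Noise accounts for at most $2\delta$ of this, and thus

$$\sum_{j\text{ in the window}}|d_i^{(j)}|\ge2 . \tag{18}$$

*Step 3: generation $T$ is regular.* Let $m$ be the largest multiple of $W$ below $T$. For $m\le g\le T$, take $\Xi_i^{(g)}$ from this starting point and put $z_g=\tau u_i^{(g)}\exp\Xi_i^{(g)}$. By (15),

$$z_{g+1}=q_gz_g+e^{\Xi_i-d_i}\,\tau\xi_i,\qquad q_g=(1-\beta_i)e^{-d_i}.$$

In a regular generation, Lemma 4(a) gives $-d_i\le\beta_i/2$. Hence $0\le q_g\le e^{-|d_i|}$.

Since $e^{\Xi_i-d_i}\le2$, the sums of the terms $e^{\Xi_i-d_i}\tau\xi_i$ over subintervals of the window are at most $4\delta$ in modulus. When the recursion is solved, the term of generation $j$ receives the weight $\prod_{j<g<T}q_g$. These weights lie in $[0,1]$ and are nondecreasing in $j$. By summation by parts, the weighted sum is also at most $4\delta$ in modulus. Therefore

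$$\tau|u_i^{(T)}|\le e^{2\delta}\Big(\frac18\exp\Big(-\sum_{m\le j<T}|d_i^{(j)}|\Big)+4\delta\Big).$$

The right side is below $1/4$. If $T=m+W$, it is below $1/8$ by (18). This completes the induction.

The bounds of the theorem follow from (16) and (17), because $\|\boldsymbol x\|^2\le V/(4\tau^2)$, $V_0\le5S_0/4$ and $\kappa\le\max_i\gamma_i$. By Lemma 5(a), the average fitness of the descendants is at most $2\|\boldsymbol x\|^2+8S$. This gives the last claim. □

Since $\tau_*\le1/8$, the initial condition holds whenever each initial step-size is at least the distance to the optimum in its coordinate.

**Corollary 2** *Let Assumption 1 hold, with $\tau_0=0$ and $n$ sufficiently large.*

*(a) On $f_{\rm elli}$, let $\tau=\tau_*$, $\sigma_i^{(0)}\ge|x_i^{(0)}-x_i^*|$ for all $i$, and $\mu=\lceil C\sqrt n\log n\log(n\kappa_0)\rceil$. Let $e^{-n}\le\varepsilon\le1/2$. With probability at least $1-n^{-2}$, a descendant with fitness at most $\varepsilon S_0$ appears within*

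$$O\big(n\log n\,\log(n\kappa_0)\,\log(1/\varepsilon)\big)$$

*evaluations.*

*(b) On the sphere, let $\tau\le1$ and $\boldsymbol\sigma^{(0)}=\mathbf 1$. If the median of $T_{1/n}$ is at most $n\log^bn$ for a fixed $b$, then*

$$c\sqrt n\,/\log^{1+b/2}n\ \le\ \mu\ \le\ C\sqrt n\,\log^{b-1}n .$$

**Proof** For (a), Theorem 3 with $A=2$ shows that $O(\sqrt n\log(1/\varepsilon))\le n^2$ generations suffice. Each uses $\lambda\le\mu/\alpha$ evaluations. For (b), compare $n\log^bn$ with each summand in (10). □

## 6 Summary and Conclusions

We studied unbiased mutative self-adaptation of $n$ step-sizes on axis-parallel ellipsoids, with a truncation ratio bounded away from 0 and 1. Under the conditions of the theorems, three conclusions follow.

- **The critical parent number is $\sqrt n$, up to logarithms.** Below it, $\mathrm E\log\kappa$ eventually stays at least of order $M/\log M$, where $M=n/\mu^2$. Reducing $\tau$ only delays this. Above it, $\kappa$ falls to $O(\tau^{-2})$.
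- **Chance causes the spread of the step-sizes.** With few parents, the spread agrees to leading order with that under random selection, up to a small multiple of $M/\log M$. With many parents, selection does not make any step-size relatively small beyond the bound of Theorem 3. Both facts support the hypothesis of Hansen (2006).
- **Derandomization is not needed for near-linear cost on these problems.** With about $\sqrt n$ parents and a suitable constant $\tau$, the mutative mechanism needs $n$ evaluations times logarithms. On the sphere, for $\tau\le1$ and $\tau_0=0$, a parent number that differs from $\sqrt n$ by a power of $n$ loses a power of $n$.

The positive result requires $\tau_0=0$ and initial step-sizes that are not too small, and it covers polynomially many generations. The condition $\mu<\lambda/2$ that Hansen found on linear functions does not appear in it, because under our initialization the step-sizes never need to grow. We have not tried to make the constants practical. The exact logarithmic factors at the threshold, a positive result for $\tau_0>0$, and the threshold for a full covariance matrix remain open.
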